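# Competitive Distribution Estimation: How Much of the Profile Must Good-Turing Read?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Good-Turing estimator assigns probability to a symbol seen $t$ times by reading two *prevalences*: the numbers of symbols seen $t$ and $t+1$ times. Orlitsky and Suresh showed that with $n$ samples a variant of it has competitive KL regret $O(n^{-1/3})$, that a more elaborate estimator has regret $\tilde O(n^{-1/2})$, and that on large alphabets every estimator has regret $\tilde\Omega(n^{-2/3})$. We show that these three exponents lie on a single trade-off.

Suppose that for each $t$ an estimator adaptively reads $m\ge2$ prevalences within distance $w$ of $t$, and also has $b$ bits of arbitrary global information. For an alphabet of size $k$, let
$$T=\max\Big\{\min\big\{(nmw^2)^{1/3},(nm)^{1/2}\big\},\ b^2,\ n/k\Big\}.$$
If $T\le cn^{2/3}$, the regret is $\Omega(1/T)$, even against the oracle that knows the distribution only up to permutation. Under Poisson sampling this is tight up to constants: against that oracle for $T\le n^{2/3}/\mathrm{polylog}(nk)$, and against the stronger natural oracle for $T=O(\sqrt n)$.

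In particular, for $k\ge n^{2/3}$ no estimator with a bounded window and $n^{1/6}$ bits of tuning improves on the order $n^{-1/3}$. Yet under Poisson sampling, two prevalences placed far enough apart give regret $O(n^{-1/2})$ for every $k$.

## 1 Introduction

### 1.1 Background

Most practical estimators of large-alphabet distributions are built from the *profile* of the sample, the sequence $\Phi_0,\Phi_1,\ldots$, where the *prevalence* $\Phi_t$ is the number of symbols with *multiplicity* $t$. They use very little of it. Good-Turing [6] gives a symbol of multiplicity $t$ the weight $(t+1)\Phi_{t+1}/\Phi_t$. Its usual modifications switch to the empirical frequency, average a few neighboring prevalences, or fit a few parameters.

Orlitsky and Suresh [8] explained the success of such rules by comparing them with two oracles. The *permutation oracle* knows the distribution up to a relabeling. The stronger *natural oracle* knows it exactly, but must treat symbols of equal multiplicity alike. They proved that Good-Turing with a switch to the empirical frequency is within $(3+o(1))n^{-1/3}$ of both oracles, and that an estimator from [2] is within $\tilde O(\min(n^{-1/2},k/n))$. They also proved a lower bound of $\tilde\Omega(\min(n^{-2/3},k/n))$ for all estimators.

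Their analysis places the switch at a fixed multiplicity, and they note that a data-dependent switch did better in experiments. We ask how far any modification of this kind can go, and what an estimator has to read in order to go further.

### 1.2 Prior work

Han, Niles-Weed, Shen, and Wu [7] showed that nonparametric maximum likelihood, which uses the whole profile, has regret $O(n^{-2/3}\log^{14}(nk))$ against the permutation oracle. Against the same oracle they proved a lower bound of $\Omega(1/\sqrt{n\log n})$ for Good-Turing with a fixed switch. This left a polynomial gap even for that one estimator.

Competing with the natural oracle amounts to estimating the combined probability of each multiplicity. For that problem, Drukh and Mansour [3] analyzed the switch between the Good-Turing and empirical estimators. Acharya, Jafarpour, Orlitsky, and Suresh [2] showed that choosing between these two formulas cannot improve the resulting exponent. They then used linear combinations of many nearby prevalences to reach $\tilde O(n^{-1/2})$, which is optimal for that oracle up to logarithms. Yi and You [11] use filters of prevalences to find the minimax squared error for a single multiplicity. In Poisson empirical Bayes, Shen and Wu [9] showed that the analogous Robbins estimator is polynomially suboptimal under moment constraints.

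The negative results in these works concern either particular formulas or all estimators. Ours concern every function of a limited part of the profile, and we give matching estimators.

## 2 Competitive formulation

### 2.1 Competing with two oracles

Let $\Delta_k$ be the set of distributions over $k$ symbols. As in the Good-Turing analyses of [7, 8], we draw $\mathrm{poi}(n)$ samples from $p\in\Delta_k$ unless stated otherwise. The multiplicities $N_x$ are then independent Poisson variables with means $\lambda_x\stackrel{\rm def}{=}np_x$.

The loss of an estimator $q$ is $r_n(q,p)\stackrel{\rm def}{=}\mathbb E[D(p\|q)]$. Let $r_n^\sigma(p)$ be the min-max loss over all relabelings of $p$. Let $r_n^{\rm nat}(p)$ be the least loss at $p$ of a *natural* estimator, one that assigns equal probabilities to symbols of equal multiplicity. The two regrets are
$$r_n^{\mathbb P_\sigma}(q,\Delta_k)\stackrel{\rm def}{=}\sup_{p\in\Delta_k}\big(r_n(q,p)-r_n^\sigma(p)\big),\qquad
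r_n^{\rm nat}(q,\Delta_k)\stackrel{\rm def}{=}\sup_{p\in\Delta_k}\big(r_n(q,p)-r_n^{\rm nat}(p)\big).$$
The first is at most the second [8].

### 2.2 Estimators that read part of the profile

Let $1\le w\le\infty$, $2\le m\le 2w+1$, and $b\ge0$ be integers. An **$(m,w,b)$-estimator** works as follows.

1. It computes an arbitrary $b$-bit *summary* of the whole sample.
2. For each $t$, a procedure that knows $t$ and the summary reads at most $m$ prevalences $\Phi_s$ with $|s-t|\le w$. Each index may depend on the values already read. The procedure outputs an arbitrary *weight* $a_t>0$.
3. The estimate is $q_x=a_{N_x}/\sum_y a_{N_y}$.

All steps may depend on $n$, $k$, and a shared random seed. The model resembles systematic data structures [4], with the profile as the raw data.

**Example 1.** The estimator analyzed in [8] uses $a_t=(t+1)(\Phi_{t+1}+1)/\Phi_t$ below a threshold and $a_t=t$ above it. The estimator in their experiments instead switches by comparing $\Phi_{t+1}$ with $t$. Both are $(2,1,0)$-estimators. Tuning a threshold in $\{1,\ldots,n\}$ on the data takes $\lceil\log_2 n\rceil$ bits.

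**Example 2.** Any linear or nonlinear smoothing over a window of radius $w$ is a $(2w+1,w,0)$-estimator. A curve fitted to the whole profile, as in [5], costs the number of bits used to store its parameters.

## 3 Results

Throughout, $c$ and $C$ denote positive absolute constants, $n$ exceeds an absolute constant, and
$$T\stackrel{\rm def}{=}\max\Big\{\min\big\{(nmw^2)^{1/3},(nm)^{1/2}\big\},\ b^2,\ \frac nk\Big\}.$$
Note that $T\ge n^{1/3}$. We first state what can be achieved.

**Theorem 1.** *Under Poisson sampling, if $T\le n^{2/3}$, there is a deterministic $(m,w,b)$-estimator $q$ with*
$$r_n^{\rm nat}(q,\Delta_k)\le \frac CT+\frac C{\sqrt n}
\qquad\text{and}\qquad
r_n^{\mathbb P_\sigma}(q,\Delta_k)\le\frac CT+\frac{C\log^C(nk)}{n^{2/3}}.$$

The second bound uses a comparison of oracles from [7], stated in (6) below. Our main result is the converse.

**Theorem 2.** *If $T\le cn^{2/3}$, every $(m,w,b)$-estimator $q$ satisfies*
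$$r_n^{\mathbb P_\sigma}(q,\Delta_k)\ge\frac cT.$$
*This holds for Poisson sampling and for exactly $n$ samples. It holds even if the summary may depend on $p$.*

Under Poisson sampling, the best regret is therefore $\Theta(1/T)$ against both oracles when $T=O(\sqrt n)$. Against the permutation oracle it remains $\Theta(1/T)$ up to $T=n^{2/3}/\log^C(nk)$.

The table lists four cases within these ranges, for the permutation oracle and $n^{2/3}\le k\le n^{O(1)}$. The last two columns give the order of the resource that is necessary and sufficient.

| The estimator reads | Best regret | For $O(n^{-1/2})$ | For $n^{-2/3+o(1)}$ |
|---|---|---|---|
| all prevalences within $w$ | $1/(wn^{1/3})$ | $w\asymp n^{1/6}$ | $w=n^{1/3-o(1)}$ |
| two prevalences within $w$ | $(nw^2)^{-1/3}+n^{-1/2}$ | $w\asymp n^{1/4}$ | impossible |
| $m$ prevalences anywhere | $(nm)^{-1/2}$ | $m=2$ | $m=n^{1/3-o(1)}$ |
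| two prevalences within $1$, and $b$ bits | $\min(n^{-1/3},b^{-2})$ | $b\asymp n^{1/4}$ | $b=n^{1/3-o(1)}$ |

Taking $w$ fixed closes the gap between [7] and [8].

**Corollary 3.** *Fix $w<\infty$, and let $k\ge\sqrt n$ and $b\le n^{1/6}$. Every $(m,w,b)$-estimator has regret $\Omega(\min(n^{-1/3},k/n))$ against the permutation oracle. In particular, for $k\ge n^{2/3}$ the estimator of [8, Theorem 1] has regret $\Theta(n^{-1/3})$ against both oracles, and neither data-dependent switch in Example 1 improves this order.*

What limits Good-Turing is that its two prevalences are adjacent. Let
$$Y_s=\frac{s!}{t!\,t^{s-t}}\,\Phi_s,\qquad
a_t=t\cdot\frac{(h-1)\,Y_{t+1-h}+h\,Y_{t+h}}{h\,Y_{t+1-h}+(h-1)\,Y_{t+h}}.$$
For $h=1$ this is Good-Turing. In Appendix B we take $h\asymp t^{5/6}n^{-1/6}$ for intermediate $t$ and clip the weight. The resulting estimator still reads only two prevalences per multiplicity. It has regret $O(n^{-1/2})$ against the natural oracle for every $k$, which is the alphabet-free rate of [8, Theorem 2] without its logarithms.

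The lower bound starts from the construction in [8], in which well-separated probabilities are perturbed by random signs. We replace each symbol by a group of symbols whose size is random. The best weight at $t$ depends on the *slope* of the expected profile, while nearby prevalences mostly reveal its *level*. A change of variables in the group sizes makes the levels at all relevant multiplicities nearly independent of the signs. Guessing most signs then has exponentially small probability, which allows a union bound over summaries. This last way of removing advice is standard in complexity theory; see, e.g., [1].

## A Preliminaries

Logarithms are natural. Write $\pi(\lambda,t)=e^{-\lambda}\lambda^t/t!$ and $d(\lambda,a)=\lambda\log(\lambda/a)-\lambda+a$, with $d(0,0)=0$. Then
$$0\le d(\lambda,a)\le\frac{(\lambda-a)^2}{a},\tag{1}$$
$$d(\lambda,a)-d(\lambda,\theta)=d(\theta,a)+(\lambda-\theta)\log\frac\theta a.\tag{2}$$
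If $q$ is obtained by normalizing weights whose sum is $W$, then $n\log(W/n)\le W-n$ gives
$$nD(p\|q)\le\sum_x d(\lambda_x,a_{N_x}).\tag{3}$$

## B Upper bounds

### B.1 A common benchmark

Let $\mu_t=\mathbb E[\Phi_t]$, so that $\sum_t t\mu_t=n$. Define
$$\mathbb E_t f(\lambda)=\frac1{\mu_t}\sum_x\pi(\lambda_x,t)f(\lambda_x),\qquad
\theta_t=\mathbb E_t\lambda=\frac{(t+1)\mu_{t+1}}{\mu_t},\qquad
\ell_t=\mu_t\,\mathbb E_t\,d(\lambda,\theta_t).$$
By (2), $\theta_t$ minimizes $\mathbb E_t\,d(\lambda,\cdot)$. These weights form the *separable oracle* of [7].

Let $\Lambda_t=\sum_{x:N_x=t}\lambda_x$. Summing (2) gives
$$\sum_{x:N_x=t}d(\lambda_x,a)=\sum_{x:N_x=t}d\Big(\lambda_x,\frac{\Lambda_t}{\Phi_t}\Big)+d(\Lambda_t,a\Phi_t).\tag{4}$$
Also, $\pi(\lambda,t)\le2^te^{-\lambda/2}\le n^{-3}$ when $\lambda>2t+6\log n$. Hence
$$(t+1)\mu_{t+1}=\sum_x\lambda_x\pi(\lambda_x,t)\le(2t+6\log n)\mu_t+n^{-2}.\tag{5}$$

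Han et al. [7, Section 1.5 and Theorem 2.2] bound the excess loss of the separable oracle over the permutation oracle. In our notation, under Poisson sampling and for every $p\in\Delta_k$,
$$\frac1n\sum_t\ell_t\le r_n^\sigma(p)+\frac{C\log^C(nk)}{n^{2/3}}.\tag{6}$$

We need the corresponding bound for the natural oracle, and begin with a moment estimate. For $t\ge100$, let $Z=\sqrt t\log(\lambda/t)$ and $V_t=\mathbb E_te^{|Z|}\ge1$.

**Lemma 4.** *For $t\ge100$, $\mathbb E_t(\lambda-t)^2\le CtV_t$. Moreover, $\sum_{t\ge100}t\mu_tV_t^2\le Cn$. Consequently, for every $t_1\ge100$,*
$$\sum_{t>t_1}\mu_t\,\mathbb E_t\,d(\lambda,t)\le\frac{Cn}{t_1}.\tag{7}$$

*Proof.* The first claim follows from $|\lambda-t|\le\sqrt t\,|Z|e^{|Z|/\sqrt t}$. For the second, let $u=\lceil2\sqrt t\rceil$. Then
$$\mu_tV_t^2\overset{(a)}{\le}\mu_t\,\mathbb E_t\big[(\lambda/t)^u+(\lambda/t)^{-u}\big]\overset{(b)}{\le}C(\mu_{t+u}+\mu_{t-u}).$$
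Jensen's inequality gives (a). For (b), use
$$\pi(\lambda,t)(\lambda/t)^{\pm u}=\frac{(t\pm u)!}{t!\,t^{\pm u}}\,\pi(\lambda,t\pm u),$$
where the coefficient is at most $e^{u^2/t}$. Each map $t\mapsto t\pm u$ is at most two-to-one, and $t\le2(t-u)$. Multiplying by $t$ and summing proves the second claim. With (1), the two claims give (7). ∎

**Lemma 5.** *For every $p$, $\ \frac1n\sum_t\ell_t\le r_n^{\rm nat}(p)+C/\sqrt n$.*

*Proof.* The best natural estimator has weights $\Lambda_t/\Phi_t$ [8, Lemma 10]. By (4), it suffices to show that $\sum_tg_t\le C\sqrt n$, where $g_t=\mathbb E\,d(\Lambda_t,\theta_t\Phi_t)$. Since $g_t\le\ell_t\le\mu_t\mathbb E_td(\lambda,t)$, inequality (7) handles $t>\sqrt n$.

By Chebyshev's inequality,
$$\Pr(\Phi_t<\mu_t/2\mid N_x=t)\le\Pr(\Phi_t<\mu_t/2)\le4/\mu_t.\tag{8}$$
Therefore
$$g_t\overset{(a)}{\le}\frac{2\,\mathbb E(\Lambda_t-\theta_t\Phi_t)^2}{\theta_t\mu_t}+\frac4{\mu_t}\sum_x\pi(\lambda_x,t)\frac{(\lambda_x-\theta_t)^2}{\theta_t}
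\overset{(b)}{\le}\frac{6\,\mathbb E_t(\lambda-\theta_t)^2}{\theta_t}\overset{(c)}{=}6(\theta_{t+1}-\theta_t).$$
In (a) we apply (1) and split on whether $\Phi_t\ge\mu_t/2$, using Cauchy-Schwarz and (8) when it fails. Step (b) holds because $\Lambda_t-\theta_t\Phi_t$ has mean zero and is a sum of independent terms. Step (c) uses $\mathbb E_t\lambda^2=\theta_t\theta_{t+1}$. In particular, $\theta_t$ is nondecreasing.

If $t\le\sqrt n$ and $\mu_{t+1}\ge n^{-2}$, then (5) gives $\theta_{t+1}\le3\sqrt n$. By telescoping, these $t$ contribute at most $18\sqrt n$.

For every other $t\le\sqrt n$, we have $\bar\Lambda\stackrel{\rm def}{=}\mathbb E\Lambda_t=(t+1)\mu_{t+1}\le2n^{-3/2}$. By (8), $\mathbb E[\mu_t/\Phi_t\mid N_x=t]\le6$. Since $\Lambda_t\le n$, Jensen's inequality gives
$$g_t=\mathbb E\Big[\Lambda_t\log\frac{\Lambda_t\mu_t}{\bar\Lambda\Phi_t}\Big]\le\bar\Lambda\log\frac{6n}{\bar\Lambda}\le1.\qquad∎$$

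Define the *excess* of an estimator at multiplicity $t$ by
$$\varepsilon_t\stackrel{\rm def}{=}\mathbb E\sum_{x:N_x=t}d(\lambda_x,a_t)-\ell_t.$$
By (3), (6), and Lemma 5, Theorem 1 follows once we find weights with
$$\sum_t\varepsilon_t\le Cn/T.\tag{9}$$

### B.2 Small and large multiplicities

Let $t_0=\lceil\sqrt{n/T}/\log n\rceil$, so that $n^{1/6}/\log n\le t_0\le T$. For $t>T$ we use $a_t=t$, and (7) bounds the total excess by $Cn/T$. For $t<t_0$ we use the Good-Turing weight of [8],
$$a_t=G_t/\Phi_t,\qquad G_t=(t+1)(\Phi_{t+1}+1).$$
When $\Phi_t=0$ the weight is unused and may be set to $1$. A crude form of the analysis in [8] suffices.

**Lemma 6.** $\sum_{t<t_0}\varepsilon_t\le Ct_0^2\log n\le Cn/T$.

*Proof.* By (4) and (1), $\varepsilon_t\le\mathbb E[(\Lambda_t-G_t)^2/G_t]$. The variable $\Lambda_t-(t+1)\Phi_{t+1}$ is a sum of independent centered terms, one for each symbol. With (5), this gives
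$$\mathbb E(\Lambda_t-G_t)^2=(t+1)(t+2)\mu_{t+2}+(t+1)^2(\mu_{t+1}+1)\le C(t+1)(t+\log n)(\mu_{t+1}+1).$$

With probability at least $1-n^{-3}$, we have $\Phi_{t+1}+1\ge(\mu_{t+1}+1)/(25\log n)$. This is trivial if $\mu_{t+1}\le24\log n$, and follows from the Chernoff bound otherwise. On the exceptional event, $1\le G_t\le2n$, so $(\Lambda_t-G_t)^2/G_t\le4n^2$. Thus $\varepsilon_t\le C(t+\log n)\log n$, and we sum over $t<t_0$. ∎

### B.3 Intermediate multiplicities

For $t_0\le t\le T$ we combine several prevalences, as in [2]. The coefficients come from local polynomial estimation [10].

Fix an absolute constant $C_0$. A *stencil* for $t$, of order $r\in\{2,4\}$, width $h\ge1$, and size $m'$, consists of a center $\tau$ and a set $U$ of $m'$ integers, all within distance $h$ of $t$, together with coefficients $\alpha_s,\beta_s$ for $s\in U$. We require
$$|\alpha_s|\le\frac{C_0}{m'},\qquad|\beta_s|\le\frac{C_0}{m'h},$$
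and, for polynomials $P$,
$$\sum_{s\in U}\alpha_sP(s)=P(t)\ \text{ if }\deg P<r,\qquad\sum_{s\in U}\beta_sP(s)=P(t+1)-P(t)\ \text{ if }\deg P\le r.$$

Let $Y_s=\Phi_s\,\pi(\tau,t)/\pi(\tau,s)$, and let $\bar Y$ be the average of $Y_s$ over $U$. Set
$$A_0=\sum_s\alpha_sY_s,\qquad A=\max\{A_0,\bar Y/2\},\qquad B=\sum_s\beta_sY_s.$$
Let $L=L_t=\log(eT/t)$ and $I_t=[t-2L\sqrt t,\ t+2L\sqrt t]$. The weight $a_t$ is the point of $I_t$ nearest to $\tau(1+B/A)$, where $0/0=0$.

**Lemma 7.** *There is an absolute constant $\kappa>0$ such that, if $hL\le\kappa\sqrt t$, then*
$$\varepsilon_t\le C\left(\frac{t}{m'h^2}+\mu_tL^{2r+2}\Big(\frac{h^2}{t}\Big)^r+\frac{t\mu_tV_t^2}{T}\right).$$

*Proof.* For small $\kappa$, $I_t\subseteq[t/2,2t]$. By (1) and Lemma 4, $\varepsilon_t\le C\mu_t(L^2+V_t)$. If $V_t>e^L=eT/t$, this is at most $C\mu_tV_t\le Ct\mu_tV_t^2/T$, and we are done. Assume from now on that $V_t\le e^L$.

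*Smoothness.* Markov's inequality gives $\mathbb E_t|Z|^j\le CL^j$ for $j\le10$. Jensen's inequality gives $\mathbb E_te^{|Z|/L}\le e$. It also gives $e^{-L/\sqrt t}\le\theta_t/t\le e^{L/\sqrt t}$, so $\theta_t\in I_t$.

Let $\xi=\log(\lambda/\tau)$, so that $|\xi|\le(|Z|+1)/\sqrt t$. By Cauchy-Schwarz,
$$\mathbb E_t\big[|\xi|^je^{h|\xi|}\big]\le C(L/\sqrt t)^j\qquad(0\le j\le5).\tag{10}$$
In particular, $\mathbb E_t|\lambda-\theta_t|\le2\,\mathbb E_t|\lambda-\tau|\le CL\sqrt t$.

Let $F(u)=\mathbb E_te^{u\xi}$. Then (10) bounds the $j$th derivative of $F$ on $[-h,h]$. Moreover,
$$\mathbb EY_s=\mu_tF(s-t),\qquad\theta_t=\tau(1+\gamma),\qquad\text{where }\gamma=F(1)-1,\quad|\gamma|\le CL/\sqrt t.$$

*Mean squared error.* Taylor expansion of $F$ at $0$ and the stencil identities give
$$|\mathbb EA_0-\mu_t|\le C\mu_t\Big(\frac{hL}{\sqrt t}\Big)^r,\qquad
|\mathbb EB-\gamma\mu_t|\le\frac{C\mu_t}{h}\Big(\frac{hL}{\sqrt t}\Big)^{r+1},\qquad
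|\mathbb E\bar Y-\mu_t|\le C\kappa\mu_t.$$
Independence across symbols gives $\mathrm{Var}(\sum_sf_s\Phi_s)\le\sum_sf_s^2\mu_s$ for any coefficients $f_s$. Since $\pi(\tau,t)/\pi(\tau,s)\le2$ and $\mathbb EY_s\le C\mu_t$ on $U$,
$$\mathrm{Var}(A_0),\ \mathrm{Var}(\bar Y)\le\frac{C\mu_t}{m'},\qquad\mathrm{Var}(B)\le\frac{C\mu_t}{m'h^2}.$$

Let $\mathcal G$ be the event that $A_0$ and $\bar Y$ are both within $\mu_t/4$ of $\mu_t$. For small $\kappa$ their biases are at most $\mu_t/8$, so $\Pr(\mathcal G^c)\le C/(\mu_tm')$. On $\mathcal G$ we have $A=A_0$ and $|a_t-\theta_t|\le Ct|B-\gamma A_0|/\mu_t$. Off $\mathcal G$ we use that $I_t$ has length $4L\sqrt t\le4t/h$. Hence
$$\mathbb E(a_t-\theta_t)^2\le\frac{Ct^2}{\mu_tm'h^2}+CtL^{2r+2}\Big(\frac{h^2}t\Big)^r.\tag{11}$$

*Influence of one symbol.* Let $a_t^x$ be the weight computed after resetting $N_x$ to $t$. The reset changes $A$ by at most $C/m'$ and $B$ by at most $C/(m'h)$. For every profile, $|B|\le C\bar Y/h\le CA/h$. So on $\mathcal G$ the reset changes $B/A$ by at most $C/(\mu_tm'h)$. Since $|a_t^x-a_t|\le4t/h$ always,
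$$\mathbb E|a_t^x-a_t|\le\frac{Ct}{\mu_tm'h},\qquad\mathbb E(a_t^x-a_t)^2\le\frac{Ct^2}{\mu_tm'h^2}.\tag{12}$$

*The excess.* We have
$$\begin{aligned}
\varepsilon_t&\overset{(a)}{=}\sum_x\pi(\lambda_x,t)\,\mathbb E\Big[d(\theta_t,a_t^x)+(\lambda_x-\theta_t)\log\frac{\theta_t}{a_t^x}\Big]\\
&\overset{(b)}{=}\sum_x\pi(\lambda_x,t)\,\mathbb E\Big[d(\theta_t,a_t^x)+(\lambda_x-\theta_t)\log\frac{a_t}{a_t^x}\Big]\\
&\overset{(c)}{\le}\frac{C\mu_t}{t}\Big(\max_x\mathbb E(a_t^x-\theta_t)^2+L\sqrt t\,\max_x\mathbb E|a_t^x-a_t|\Big).
\end{aligned}$$
Independence of the multiplicities and (2) give (a). Step (b) uses $\sum_x\pi(\lambda_x,t)(\lambda_x-\theta_t)=0$. Step (c) uses (1), the bound on $\mathbb E_t|\lambda-\theta_t|$, and the fact that the weights are at least $t/2$. Substituting (11), (12), and $L\sqrt t\le t/h$ completes the proof. ∎

### B.4 Proof of Theorem 1

We prove (9), according to which term attains the maximum in the definition of $T$. If $T=n/k$, we use $a_t=t+1$ for all $t$. Indeed, (1) and $\mathbb E[1/(N_x+1)]\le1/\lambda_x$ give $\mathbb E\,d(\lambda_x,N_x+1)\le1$, so the total excess is at most $k$.

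In the other cases we use the weights of Section B.2, and stencils of order $r$ and width at most $h_r(t)$, where
$$h_2(t)=\frac\kappa7\sqrt t\,(t/T)^{1/3},\qquad h_4(t)=\frac\kappa7\sqrt t\,(t/T)^{1/7}.$$
These widths satisfy $hL\le\kappa\sqrt t$ and $L^{2r+2}(h^2/t)^r\le Ct/T$. By Lemmas 4, 6, and 7,
$$\sum_t\varepsilon_t\le\frac{Cn}T+C\sum_{t_0\le t\le T}\frac{t}{m'h^2}.\tag{13}$$

**The first term attains the maximum and $m<10$.** Here $T\le\sqrt{10n}$, so $h_2(t_0)\ge n^{1/24-o(1)}$. Take
$$h=\min\{w,\lfloor h_2(t)\rfloor\},\qquad\tau=t,\qquad U=\{t+1-h,\ t+h\},$$
and take $\alpha,\beta$ from linear interpolation. As $U$ is symmetric about $t+\frac12$, the identity for $\beta$ also holds for quadratics. So this is a stencil of order $2$. The last sum in (13) is at most
$$C\sum_{t\le T}\Big(\frac t{w^2}+(T/t)^{2/3}\Big)\le C\Big(\frac{T^2}{w^2}+T\Big)\le\frac{Cn}T.$$

**The first term attains the maximum and $m\ge10$.** Now $w\ge5$, and $T\le n^{2/3}$ gives $h_4(t_0)\ge n^{1/84-o(1)}$. Starting at $t_0$, cover $[t_0,T]$ by consecutive blocks $[\tau,\tau+h)$ with $h=\min\{w,\lfloor h_4(\tau)\rfloor\}$. For all $t$ in a block, use the center $\tau$ and
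$$m'=\min\{m,h\}\ge5,\qquad U=\big\{\tau+i\lfloor h/m'\rfloor:0\le i<m'\big\}.$$
Fit $P(s)=\sum_{i=0}^4e_i\big((s-\tau)/h\big)^i$ to $(Y_s)_{s\in U}$ by least squares. Let $A_0=P(t)$ and $B=P(t+1)-P(t)$.

The rescaled nodes are $\zeta i/m'$ for some $\zeta\in[\frac12,1]$. For $\zeta=1$, their normalized Gram matrix is positive definite for every $m'\ge5$ and tends to the Hilbert matrix. Hence its least eigenvalue is bounded below uniformly in $m'$ and $\zeta$. Each $e_i$ is therefore a combination of the $Y_s$ with coefficients $O(1/m')$, and we have a stencil of order $4$.

Since $m\le3w$, we have $m'h^2\ge c\min\{mw^2,\ m\,h_4(t)^2,\ h_4(t)^3\}$. The last sum in (13) is thus at most
$$C\sum_{t\le T}\Big(\frac t{mw^2}+\frac{(T/t)^{2/7}}m+\frac{(T/t)^{3/7}}{\sqrt t}\Big)\le C\Big(\frac{T^2}{mw^2}+\frac Tm+\sqrt T\Big)\le\frac{Cn}T.$$

**The case $T=b^2$.** Run the preceding construction with no limit on $m$ or $w$. It satisfies (9), and we store its intermediate weights approximately in the summary.

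All weights in a block are determined by the five ratios $e_i/\bar Y$, which we set to zero if $\bar Y=0$. These ratios are bounded by $C$ and do not depend on $t$. Round them to multiples of $(\tau/T)^2$. This takes $O(L_\tau)$ bits per block, and in total at most
$$C+C\sum_{t_0\le t\le T}\frac{L_t}{h_4(t)}\le C_1\sqrt T$$
bits, for an absolute constant $C_1$.

Because $A/\bar Y\ge\frac12$, rounding moves $a_t$ by at most $C(t/h)(t/T)^2\le C\sqrt t\,(t/T)^{13/7}$. On $I_t$ we have $|\partial_ad(\lambda,a)|\le C(|\lambda-t|+L\sqrt t)/t$. So rounding increases $\varepsilon_t$ by at most
$$C\mu_t(V_t+L)(t/T)^{13/7}\le Ct\mu_tV_t^2/T.$$
By Lemma 4, (9) still holds. The only prevalences read are $\Phi_t$ and $\Phi_{t+1}$, for $t<t_0$. Running this construction with $T/C_1^2$ in place of $T$ changes only constants, and gives a $(2,1,b)$-estimator. ∎

## C Proof of Theorem 2

We choose a small constant $\delta\le1$, then a large constant $\Gamma\ge24$, then a large constant $K$, and finally take $n$ large. Until the last line of the proof, $c$ and $C$ do not depend on these choices. Assume $T\le n^{2/3}/K$, and set
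$$M=KT,\qquad J=\lfloor\sqrt M/\Gamma\rfloor,\qquad\rho=n/M^{3/2}\ge1.$$
For large $K$ we have $J\ge100\sqrt T$. Hence $J\ge100b$ and $J\ge n^{1/6}$. Also
$$\frac{n}{2\Gamma M}\le\rho J\le\frac n{\Gamma M}.$$

### C.1 The distributions

For $1\le j\le J$, independently draw a uniform sign $v_j$, an *amplitude* $y_j$ uniform on $[\rho,2\rho]$, and then $k_j\sim\mathrm{poi}(y_j)$. Group $j$ consists of $k_j+1$ symbols, each of probability $\lambda_j/n$, where
$$c_j=M+j\Gamma\sqrt M,\qquad\lambda_j=c_j+v_j\delta\sqrt M\in[M,3M].$$

Let $\mathcal E$ be the event $\sum_j(k_j+1)\le4\rho J$. By Chebyshev's inequality, $\Pr(\mathcal E)\to1$.

On $\mathcal E$ the groups have total probability at most $12/\Gamma\le\frac12$. They contain at most $k/6$ symbols, since $M\ge n/k$. One *heavy* symbol receives the remaining probability, and all other symbols receive zero. This defines a random $p\in\Delta_k$ on $\mathcal E$. Off $\mathcal E$ we define no distribution, but in the Poisson model we still draw the multiplicities of the groups.

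Let $\bar p$ and $\bar q$ be obtained from $p$ and $q$ by merging all unseen symbols into one. By the chain rule, $D(p\|q)-D(\bar p\|\bar q)$ is the same bounded quantity for all natural estimators with positive weights. So it suffices to compare merged losses. We begin with the oracle.

**Lemma 8.** *In either sampling model, for every $p$ as above there is a natural estimator $q^*$ that has the same loss at all relabelings of $p$ and satisfies*
$$n\,\mathbb E\,D(\bar p\|\bar q^*)\le\frac{Cn}{\Gamma^2M}+2.$$

*Proof.* Let the unseen symbols share weight $1$ equally. Give a symbol of multiplicity $t\ge1$ the positive value in $\{np_x\}$ that is nearest to $t$. This rule does not depend on the labels.

Each such value $\lambda$ is at least $M$, and is at distance at least $\Gamma\sqrt\lambda/2$ from the other values. A symbol with mean $\lambda$ and multiplicity $N\ge1$ therefore receives weight $\lambda$ unless $|N-\lambda|\ge\Gamma\sqrt\lambda/4$. In all cases its weight is within $2|N-\lambda|$ of $\lambda$.

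For Poisson and binomial $N$ alike, $\mathbb E(N-\lambda)^4\le4\lambda^2$. By (1), the symbol's expected contribution to (3) is at most $C\lambda/(\Gamma^2M)$, and the means sum to $n$. The merged symbol contributes at most $1+ne^{-M}\log n\le2$. ∎

### C.2 Hiding the signs

In this section and the next we use Poisson sampling.

Mark one uniformly random symbol in each group, independently of the sample and the estimator. Let $t_j$ be its multiplicity. Given all signs and amplitudes, the number $\Pi_s$ of unmarked group symbols of multiplicity $s$ is Poisson with mean
$$\nu_s=\sum_jy_j\,\pi(\lambda_j,s).$$
By Poisson thinning, the $\Pi_s$ are then independent of each other and of the $t_j$.

We use three standard estimates. For $\lambda\in[M,3M]$, an integer $s\ge0$, and $z=|s-\lambda|/\sqrt M$,
$$\pi(\lambda,s)\le\frac{Ce^{-z}}{\sqrt M},\qquad
|\pi(\lambda,s+1)-\pi(\lambda,s)|\le\frac{Ce^{-z/2}}{M},\qquad
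\pi(\lambda,s)\ge\frac c{\sqrt M}\ \text{ if }z\le6.\tag{14}$$
The first and third follow from Stirling's formula. The second follows from the first, since the difference equals $\pi(\lambda,s+1)(\lambda-s-1)/\lambda$.

Let $G=\{j:|t_j-c_j|\le4\sqrt M\}$ and $g=|G|$. Since $\mathbb E(t_j-c_j)^2\le4M$, each $j$ lies in $G$ with probability at least $3/4$, independently. Hoeffding's inequality gives
$$\Pr(g<J/2)\le e^{-J/8}.\tag{15}$$
For $j\in G$ and either sign $v_j$,
$$\Big|\log\frac{\pi(\lambda_j,t_j)}{\pi(c_j,t_j)}\Big|=\Big|t_j\log\frac{\lambda_j}{c_j}-(\lambda_j-c_j)\Big|\le C\delta.\tag{16}$$

Now condition on the estimator's seed, on all $t_j$, and on $(v_j,y_j)$ for $j\notin G$. Write $v=(v_j)_{j\in G}$ and $y=(y_j)_{j\in G}$. Under this conditioning, $y$ is uniform on $[\rho,2\rho]^G$ and independent of $v$. By (16), each value of $v$ has probability at most $(e^{C\delta}/2)^g$.

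We compare $\nu$ with means that do not involve $v$. For a positive vector $y'$ indexed by $G$, let
$$\nu'_s=\sum_{j\in G}y_j'\,\pi(c_j,s)+\sum_{j\notin G}y_j\,\pi(\lambda_j,s).$$
Adjusting each amplitude separately would not make $\nu'$ close enough to $\nu$. The tail of one group changes the level at the next by a small constant factor, and a large prevalence would reveal that change. We therefore match all the levels at once. Below, $\|\cdot\|$ is the $\ell_\infty$ operator norm.

**Lemma 9.** *There is $\eta=C(\delta+e^{-\Gamma})$ with the following property, provided $\eta\le\frac14$. For every $v$ there is a matrix $R_v$ with $\|R_v-I\|\le\eta$ such that, for every $y\in[\rho,2\rho]^G$ and $y'=R_vy$,*
$$\frac{(\nu_s-\nu_s')^2}{\nu_s'}\le\frac{C}{K^2m}$$
*whenever $|s-t_i|\le w$ for some $i\in G$.*

*Proof.* Define matrices indexed by $i,j\in G$:
$$H_v(i,j)=\frac{\pi(\lambda_j,t_i)}{\pi(c_i,t_i)},\qquad H_0(i,j)=\frac{\pi(c_j,t_i)}{\pi(c_i,t_i)}.$$
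By (16), their diagonal entries are within $C\delta$ of $1$. By (14), their other entries are at most $Ce^{-\Gamma|i-j|}$. So both are within $C(\delta+e^{-\Gamma})$ of $I$, and so is $R_v\stackrel{\rm def}{=}H_0^{-1}H_v$, with a larger constant.

With $y'=R_vy$ we have $y'\in[\rho/2,3\rho]^G$. The equation $H_0y'=H_vy$ says that
$$\nu_{t_i}=\nu'_{t_i}\qquad\text{for all }i\in G.\tag{17}$$

For every $s$,
$$\frac{(\nu_s-\nu_s')^2}{\nu_s'}
\overset{(a)}{\le}\sum_{j\in G}\frac{\big(y_j\pi(\lambda_j,s)-y_j'\pi(c_j,s)\big)^2}{y_j'\pi(c_j,s)}
\overset{(b)}{\le}C\rho\sum_{j\in G}\big(\pi(\lambda_j^2/c_j,s)+\pi(c_j,s)\big)
\overset{(c)}{\le}\frac{C\rho}{\sqrt M}=\frac{Cn}{M^2}.$$
Step (a) is Cauchy-Schwarz. Step (b) uses the identity
$$\frac{\pi(\lambda,s)^2}{\pi(\lambda',s)}=e^{(\lambda-\lambda')^2/\lambda'}\,\pi(\lambda^2/\lambda',s).\tag{18}$$
Step (c) uses (14), the spacing of the $c_j$, and $|\lambda_j^2/c_j-c_j|\le3\sqrt M$.

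Suppose next that $w\le\sqrt M$ and $|s-t_i|\le w$. By (14), consecutive values of $\nu-\nu'$ differ by at most $C\rho/M$. So (17) gives $|\nu_s-\nu_s'|\le Cw\rho/M$. Also $\nu_s'\ge y_i'\pi(c_i,s)\ge c\rho/\sqrt M$. The ratio is therefore at most $Cw^2\rho/M^{3/2}=Cnw^2/M^3$. For $w>\sqrt M$, this bound follows from the previous display.

Thus the ratio is at most $C\min\{n/M^2,\ nw^2/M^3\}$. The lemma follows because $M\ge K\min\{(nm)^{1/2},(nmw^2)^{1/3}\}$. ∎

### C.3 The signs cannot be guessed

**Lemma 10.** *Keep the conditioning above, and suppose $g\ge J/2$. Consider a deterministic procedure that adaptively reads at most $mg$ of the $\Pi_s$, each with $s$ within $w$ of some $t_i$, $i\in G$, and then lists at most $g+1$ sign vectors. The probability that some listed vector agrees with $v$ in at least $3g/4$ coordinates is at most $e^{-g/20}$.*

*Proof.* Fix $v$ and $y$, and let $y'=R_vy$. Let $P_{v,y}$ be the law of the values read. Let $P'_{y'}$ be their law when the means $\nu$ are replaced by $\nu'$.

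Summing (18) shows that the likelihood ratio of one new read has conditional second moment $\exp((\nu_s-\nu_s')^2/\nu_s')$ under $P'_{y'}$. A repeated read has likelihood ratio $1$. Conditioning successively on the reads and applying Lemma 9 gives
$$\mathbb E_{P'_{y'}}\Big[\Big(\frac{dP_{v,y}}{dP'_{y'}}\Big)^2\Big]\le e^{Cg/K^2}.$$

Let $\mathcal A_v$ be the event in the lemma. By Cauchy-Schwarz and then Jensen's inequality,
$$\mathbb E_{v,y}\,P_{v,y}(\mathcal A_v)\le e^{Cg/K^2}\Big(\mathbb E_{v,y}\,P'_{R_vy}(\mathcal A_v)\Big)^{1/2}.\tag{19}$$

The vector $y'=R_vy$ lies in the box $Q=[(1-2\eta)\rho,(2+2\eta)\rho]^G$. All eigenvalues of $R_v$ are within $\eta$ of $1$, so $|\det R_v|\ge(1-\eta)^g$. The density of $(v,y')$ relative to the uniform distribution on $\{-1,1\}^G\times Q$ is therefore at most
$$\Big(e^{C\delta}\,\frac{1+4\eta}{1-\eta}\Big)^g\le e^{C\eta g}.$$

Under that uniform distribution, $v$ is independent of $y'$, and hence of the list produced under $P'_{y'}$. By Hoeffding's inequality, $\mathcal A_v$ then has probability at most $(g+1)e^{-g/8}$. So (19) is at most
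$$\sqrt{g+1}\,\exp\Big(C(\eta+K^{-2})g-\frac g{16}\Big)\le e^{-g/20},$$
for small $\delta$ and large $\Gamma$, $K$, and $n$. ∎

Now fix an $(m,w,b)$-estimator $q$. On $\mathcal E$, call a symbol $x$ of group $j$ *misplaced* if it was seen and $v_j(nq_x-c_j)\le0$. Off $\mathcal E$, no symbol is misplaced. Let $S$ be the set of groups whose marked symbol is misplaced.

**Lemma 11.** *In either sampling model, $\mathbb E|S|\ge J/16$.*

*Proof.* Consider Poisson sampling first. Let $N_*$ be the multiplicity of the heavy symbol. Extend the summary by appending $N_*$ and the number of distinct symbols seen. On $\mathcal E\cap\{N_*\le2n\}$, the extended summary takes at most $2^b(2n+1)^2$ values. It determines $\Phi_0$, and for $s\ge1$,
$$\Phi_s=\Pi_s+|\{j:t_j=s\}|+\mathbb 1\{N_*=s\}.$$

Condition as in Section C.2, and suppose $g\ge J/2$. For each possible value of the extended summary, consider the procedure that treats this value as correct and computes $a_{t_j}$ for all $j\in G$. It reads at most $mg$ of the $\Pi_s$. We do not condition on the value being correct.

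The procedure does not know the normalizing sum $W$. For a candidate $W$, let $\hat v_j=1$ if $na_{t_j}/W>c_j$, and let $\hat v_j=-1$ otherwise. As $W$ ranges over $(0,\infty)$, the vector $\hat v$ takes at most $g+1$ values. The procedure lists them all, and Lemma 10 applies to it.

For the true extended summary and the true $W$, every $j\in G$ with $\hat v_j\ne v_j$ belongs to $S$. So if $|S|<J/8\le g/4$, one of these procedures lists a vector that agrees with $v$ in at least $3g/4$ coordinates. A union bound, (15), and $\Pr(\mathrm{poi}(n)>2n)\le e^{-n/3}$ give
$$\Pr\big(\mathcal E,\ |S|<J/8\big)\le e^{-J/8}+e^{-n/3}+2^b(2n+1)^2e^{-J/40}\le e^{-J/100}.$$
This argument does not depend on how the summary was chosen, so the summary may depend on $p$.

For exactly $n$ samples, extend the estimator arbitrarily to other sample sizes. Given $p$, a Poisson sample has size $n$ with probability at least $1/(3\sqrt n)$. So the same event has probability at most $3\sqrt n\,e^{-J/100}=o(1)$ in the fixed-size model.

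In both models $\Pr(\mathcal E)\to1$, and the lemma follows. ∎

### C.4 Completing the proof

Let $X$ be the total number of misplaced symbols. Then
$$\mathbb EX\overset{(a)}{=}\mathbb E\sum_{j\in S}(k_j+1)\overset{(b)}{\ge}\frac{(\mathbb E|S|)^2}{\mathbb E\sum_{j\le J}1/(k_j+1)}\overset{(c)}{\ge}\frac{\rho J}{256}.$$
Step (a) holds because the marks are uniform within their groups. Step (b) is Cauchy-Schwarz. Step (c) follows from Lemma 11 and $\mathbb E[1/(k_j+1)]\le1/\rho$.

For a misplaced symbol $x$ of group $j$, the point $c_j$ lies between $nq_x$ and $\lambda_j$. Hence
$$n\big(\sqrt{p_x}-\sqrt{q_x}\big)^2\ge\big(\sqrt{\lambda_j}-\sqrt{c_j}\big)^2\ge\delta^2/12.$$
KL divergence is at least the sum of the squared differences of square roots. So on $\mathcal E$, $nD(\bar p\|\bar q)\ge\delta^2X/12$.

The estimator $q^*$ of Lemma 8 has the same loss at every relabeling of $p$, so $r_n^\sigma(p)\le r_n(q^*,p)$. Both $q$ and $q^*$ are natural. Averaging over $p$ gives
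$$\mathbb E\Big[\mathbb 1_{\mathcal E}\big(r_n(q,p)-r_n^\sigma(p)\big)\Big]\ge\frac{c\,\delta^2}{\Gamma M}-\frac{C}{\Gamma^2M}-\frac2n.$$

Choose $\Gamma$ large compared with $1/\delta^2$. Since $M\le n^{2/3}$, the right side is at least $c\delta^2/(2\Gamma M)$ for large $n$. Some $p\in\Delta_k$ therefore has at least this regret. As $M=KT$ and $\delta,\Gamma,K$ are absolute constants, the theorem follows. ∎
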